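# The Product of the Causal and Anticausal Velocities Determines the Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth bivariate distribution has a causal velocity $v$ in the direction $X\to Y$ and a second one, $\tilde v$, in the direction $Y\to X$. In this paper, we study their product, which does not depend on which variable is called the cause or on the scales of measurement. We show that it is a local squared correlation that parametrizes dependence. For any smooth marginals with positive densities and any smooth function $\kappa$ with values in $(0,1)$, exactly two regular distributions have these marginals and satisfy $v\tilde v=\kappa$. One has positive velocities and the other negative. No condition is placed on $\kappa$ in the tails. The copula depends monotonically on $\kappa$, with an explicit stability bound in Fisher's $z$-transform. As consequences, we obtain sharp Gaussian bounds on the $\chi^2$ and maximal correlations, and an information inequality relating the two variables to the noises of the two causal models. The proof solves a degenerate, fully nonlinear Dirichlet problem by using the continuity equations of both directions together.

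## 1 Introduction

Functional causal discovery fits a structural causal model (SCM) in each direction and compares the fits. Xi et al. (2025) describe such a model by its *causal velocity*, the slope of its counterfactual curves. Their method therefore produces two functions, a velocity $v$ for $X\to Y$ and a velocity $\tilde v$ for $Y\to X$. If the two models drew the same curves, the slopes would be reciprocal and $v\tilde v=1$. For a Gaussian pair, however, they are the two regression coefficients, and $v\tilde v=\rho^2$.

In this work, we ask what the product $v\tilde v$ records in general, and which functions can occur as such a product. It appears to be a coarse summary, since it discards the ratio of the velocities and is unchanged by monotone transformations of either variable. One might also expect it to be constrained, since the two velocities satisfy a compatibility equation. We show that when the product lies between $0$ and $1$, it retains everything except the marginals and a sign, and it obeys no constraint at all.

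**Contributions.** We prove that the velocity product is a bijection from a class of positively dependent copulas onto *all* smooth functions $(0,1)^2\to(0,1)$. In particular, the product and the marginals determine both velocities, and so the counterfactuals of both models. We prove a quantitative comparison theorem, which turns pointwise bounds on the product into global bounds on dependence. Analytically, the main result is the existence and smoothness of the solution of $C_{xx}C_{yy}=\kappa\,C_{xy}^2$ with the boundary values of a copula. To our knowledge, this problem has previously been solved only for constant $\kappa$, where the Gaussian copula is an explicit solution.

**Outline.** Section 2 gives background and Section 3 introduces the velocity product. Section 4 states the main theorems and Section 5 their consequences. Section 6 discusses related work. Proofs are in the appendices.

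## 2 Background

### 2.1 Causal Velocities

Let $Y=f(X,\epsilon_y)$, with $\epsilon_y$ independent of $X$ and $f$ smooth and bijective in the noise. The counterfactual maps $f(x',\cdot)\circ f(x,\cdot)^{-1}$ are increasing and carry $p(\cdot\mid x)$ to $p(\cdot\mid x')$. They therefore preserve the conditional rank $U=F(y\mid x)$, which is the noise up to relabelling (Nasr-Esfahany et al., 2023). The counterfactual curves are the level curves of $U$. In the same way, those of the model $Y\to X$ are the level curves of $V=F(x\mid y)$. With subscripts denoting partial derivatives, the two velocities are

$$v=-U_x/U_y,\qquad \tilde v=-V_y/V_x .$$

Both are determined by the observational distribution (see also Chen et al., 2025).

### 2.2 Copulas

A copula $C$ is a distribution function on $[0,1]^2$ with uniform marginals (Nelsen, 2006). We call $C$ *regular* if it is $C^\infty$ on $(0,1)^2$, its density $c=C_{xy}$ is positive, and all the functions $C_x(x,\cdot)$ and $C_y(\cdot,y)$ map $(0,1)$ onto $(0,1)$. The last condition says that the bijective SCMs in both directions are defined at every value of the cause.

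A marginal is regular if it has a smooth positive density on an open interval. A distribution is regular if its copula and marginals are. We write $C_\rho$ for the Gaussian copula with correlation $\rho$.

## 3 The Velocity Product

**Definition 3.1.** The *velocity product* of a regular distribution is $\kappa=v\tilde v$.

It describes a counterfactual round trip. Raise $y$ by an infinitesimal $\delta$. The anticausal model moves $x$ by $\tilde v\delta$, and the causal model responds by moving $y$ by $\kappa\delta$. Thus $0<\kappa<1$ means that the round trip returns a proper fraction of the original change.

Under smooth monotone changes of variable $x\mapsto g(x)$ and $y\mapsto h(y)$, the velocity $v$ is multiplied by $h'/g'$ and $\tilde v$ by $g'/h'$. So $\kappa$ is invariant, and we may take the marginals to be uniform. Then $U=C_x$ and $V=C_y$, and

$$D^2C=c\begin{pmatrix}-v&1\\1&-\tilde v\end{pmatrix},\qquad \kappa=\frac{C_{xx}C_{yy}}{C_{xy}^2}.\tag{1}$$

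The reflection $Y\mapsto1-Y$ reverses the sign of both velocities. If $\kappa>0$ everywhere, the velocities never vanish and share one sign.

| Distribution | $v$ | $\tilde v$ | $\kappa$ |
|---|---|---|---|
| Standard Gaussian, correlation $\rho$ | $\rho$ | $\rho$ | $\rho^2$ |
| Clayton copula, parameter $t>0$ | $y(1-y^t)/x$ | $x(1-x^t)/y$ | $(1-x^t)(1-y^t)$ |
| $Y=X+\epsilon_y$, log-concave as below | $1$ | in $(0,1)$ | $\tilde v$ |

In the last row, $X$ and $\epsilon_y$ have densities $e^{-a}$ and $e^{-b}$, where $a'',b''$ are bounded below by a positive constant and each derivative of order at least two is bounded. Then

$$V_y=-\operatorname{Cov}\big(1\{X\le x\},\,b'(y-X)\mid Y=y\big)<0,$$

so $\tilde v>0$. Exchanging $X$ and $\epsilon_y$ gives $1-\tilde v>0$. This is the monotonicity theorem of Efron (1965). By invariance, $0<\kappa<1$ also holds for the post-nonlinear models obtained by transforming $X$ and $Y$ monotonically.

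The Clayton row shows that $\kappa$ can approach both $0$ and $1$ in the tails, so we will not assume uniform bounds.

**Lemma 3.2.** *If a regular copula has $\kappa<1$ everywhere, then $G=(U,V)$ is injective and $\iint(1-\kappa)c^2\le1$.*

*Proof.* Each level set of $U$ is the graph of a function on $(0,1)$ with slope $v$. Along it, $dV/dx=V_x+vV_y=(1-\kappa)c>0$, so $G$ is injective. By (1), its Jacobian is $-(1-\kappa)c^2$, and its image lies in the unit square. ∎

## 4 Recovering the Distribution from the Product

Our main result is that the product can be prescribed freely and determines the distribution.

**Theorem 4.1.** *Fix regular marginals on intervals $I$ and $I'$, and let $\kappa:I\times I'\to(0,1)$ be any $C^\infty$ function. Exactly two regular distributions have these marginals and velocity product $\kappa$. One has positive velocities and the other has negative velocities.*

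*For uniform marginals, write $C[\kappa]$ for the first. Then $\kappa\le\kappa'$ implies $C[\kappa]\le C[\kappa']$. The map $\kappa\mapsto C[\kappa]$ is continuous for locally uniform convergence of all derivatives.*

Uniqueness and monotonicity follow from a quantitative comparison, which is naturally stated on Fisher's scale. Put

$$Z=\operatorname{artanh}\sqrt\kappa\quad\text{where }0\le\kappa<1,$$

with $Z=0$ where $\kappa<0$ and $Z=\infty$ where $\kappa\ge1$.

**Theorem 4.2.** *Let $C$ and $C'$ be regular copulas. Suppose that $C$ has $\kappa<1$ everywhere and that both velocities of $C'$ are nonnegative. With $\Delta=\sup\,(Z-Z')_+$,*

$$C(x,y)-C'(x,y)\le\sqrt{2x(1-x)y(1-y)}\;\sinh\Delta\qquad\text{on }(0,1)^2.$$

The velocities of $C$ may change sign here. Applying the theorem in both directions gives

$$\|C[\kappa]-C[\kappa']\|_\infty\le\tfrac{\sqrt2}{4}\sinh\|Z-Z'\|_\infty .$$

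The Gaussian family shows that the linear rate cannot be improved.

Existence is the harder part. By (1), we must solve $C_{xx}C_{yy}=\kappa C_{xy}^2$. This equation is elliptic when $0<\kappa<1$, but not uniformly so, because it places no bound on $v/\tilde v$. It has degenerate solutions, such as concave functions of $x$ alone, and we must also show that the solution has a positive density.

We first solve the problem on rhombi that exhaust the square, where the two continuity equations reduce to one equation for $\log v$. We then bound the density and the velocities uniformly on compact sets. The key step is the lower bound on the density. It rests on the fact that a region in which both noises are nearly constant must be thin in one coordinate direction (Lemma C.4).

## 5 Consequences

### 5.1 Gaussian Bounds on Dependence

Let $\chi^2=\iint c^2-1$. Let $\rho_{\max}$ be the maximal correlation, that is, the supremum of $\operatorname{Corr}(g(X),h(Y))$ over square-integrable $g,h$.

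**Corollary 5.1.** *For a regular distribution, the following hold.*

*(a) If $\kappa\le0$ everywhere, then $X$ and $Y$ are independent. It is impossible that $\kappa\ge1$ everywhere. The product is constant if and only if the copula is Gaussian.*

*(b) If $\kappa\le\rho^2$ everywhere, with $0\le\rho<1$, then $C_{-\rho}\le C\le C_\rho$ and $\chi^2\le\rho^2/(1-\rho^2)$.*

*(c) If $v,\tilde v\ge0$ everywhere, then $\inf\sqrt\kappa\le\rho_{\max}\le\sup\sqrt\kappa$.*

Gaussian copulas attain all the bounds in (b) and (c). Part (a) shows that the counterfactual curves of the two directions never agree everywhere. It also shows that $(0,1)$ cannot be replaced by a larger open interval in Theorem 4.1.

### 5.2 Information Shared with the Noises

The noises satisfy $I(X;U)=I(Y;V)=0$. The product governs the other four mutual informations among $X,Y,U,V$.

**Corollary 5.2.** *If a regular distribution has $0<\kappa<1$ everywhere, then*

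$$I(X;Y)+I(U;V)=-\mathbb E\log(1-\kappa),\qquad I(Y;U)+I(X;V)=-\mathbb E\log\kappa .$$

*Consequently,*

$$e^{-I(X;Y)-I(U;V)}+e^{-I(Y;U)-I(X;V)}\le1,$$

*with equality if and only if the copula is Gaussian.*

For $Y=X+\epsilon_y$, the entropy power inequality reads $e^{-2I(X;Y)}+e^{-2I(Y;U)}\le1$. Corollary 5.2 is an analogue that requires no additive structure.

### 5.3 Causal Discovery

When $0<\kappa<1$, any asymmetry used for causal discovery is a function of the marginals, the product and the sign of the velocities. In particular, uniqueness implies that the copula is exchangeable if and only if $\kappa(x,y)=\kappa(y,x)$ on the uniform scale. In that case, a model class closed under increasing transformations of both variables fits in both directions or in neither. Post-nonlinear models (Zhang & Hyvärinen, 2009) are one such class.

Our results concern population quantities, and we do not study estimation. Theorem 4.1 also does not cover products that leave $(0,1)$ on part of the domain, as happens for non-monotone mechanisms. Whether the product determines the copula in that case remains open.

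## 6 Related Work

**Velocities and Identifiability.** Xi et al. (2025) introduce the causal velocity, its continuity equation, and a compatibility condition between the two directions. Chen et al. (2025) identify the velocity with the slope of the conditional quantile curves. For a fixed mechanism and noise law, they bound the dimension of the non-identifiable cause distributions, extending Hoyer et al. (2008). These works restrict each velocity separately, whereas we prescribe only the product.

**Local Measures of Dependence.** The closest statistical analogue of Theorem 4.1 is that the marginals and the local dependence function $\partial_x\partial_y\log p$ determine the density (Holland & Wang, 1987; Wang, 1993). That function is linear in $\log p$ and changes with the scales of the variables. The local Gaussian correlation of Tjøstheim & Hufthammer (2013) comes from a local likelihood fit. Choi & Shin (2018) define a correlation as the geometric mean of two *linear* quantile regression slopes at a common level. Our $\sqrt\kappa$ is a pointwise, nonparametric counterpart of their coefficient.

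**The Equation with Constant Coefficient.** The identity $C_{xx}C_{yy}=\rho^2C_{xy}^2$ for the Gaussian copula underlies the proof of Borell's noise stability theorem by Mossel & Neeman (2015); see also Ledoux (2014). Ivanisvili & Volberg (2015) describe $C_\rho$ as the solution, and the least supersolution, with the boundary values of a copula. They also describe local solutions through a hodograph transform. The case of constant $\kappa\in(0,1)$ in Theorem 4.1, and the comparison with $C_\rho$ that gives the lower bound in Corollary 5.1(c), are thus essentially contained in their work. For variable $\kappa$, that transform no longer gives a linear equation.

**Interior Estimates.** Mooney & Savin (2018) prove interior estimates and classical solvability for the related equation $u_{11}u_{22}=1$. In our equation the right side can itself degenerate, and ruling this out is the main difficulty. We use several classical devices: Alexandrov's contact set argument, the Courant–Lebesgue length–area argument as used for Monge–Ampère equations by Heinz (1959), and Bernstein-type test functions.

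## References

Chen, Y., Sun, X., and Du, D. Causal discovery via quantile partial effect. arXiv:2509.12981, 2025.

Choi, J.-E. and Shin, D. W. Quantile correlation coefficient: a new tail dependence measure. arXiv:1803.06200, 2018.

Efron, B. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, 36, 1965.

Gebelein, H. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*, 21, 1941.

Gilbarg, D. and Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Heinz, E. On elliptic Monge–Ampère equations and Weyl's embedding problem. *J. Analyse Math.*, 7, 1959.

Holland, P. W. and Wang, Y. J. Dependence function for continuous bivariate densities. *Comm. Statist. Theory Methods*, 16, 1987.

Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

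Ivanisvili, P. and Volberg, A. Bellman partial differential equation and the hill property for classical isoperimetric problems. arXiv:1506.03409, 2015.

Ledoux, M. Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. In *Geometric Aspects of Functional Analysis*. Springer, 2014.

Mooney, C. and Savin, O. Regularity results for the equation $u_{11}u_{22}=1$. arXiv:1806.05532, 2018.

Mossel, E. and Neeman, J. Robust dimension free isoperimetry in Gaussian space. *Ann. Probab.*, 43, 2015.

Nasr-Esfahany, A., Alizadeh, M., and Shah, D. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

Nelsen, R. B. *An Introduction to Copulas*. Springer, 2006.

Tjøstheim, D. and Hufthammer, K. O. Local Gaussian correlation: a new measure of dependence. *J. Econometrics*, 172, 2013.

Wang, Y. J. Construction of continuous bivariate density functions. *Statistica Sinica*, 3, 1993.

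Xi, J., Dance, H., Orbanz, P., and Bloem-Reddy, B. Distinguishing cause from effect with causal velocity models. *ICML*, 2025.

Zhang, K. and Hyvärinen, A. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

## A Additional Details

### A.1 Background on Elliptic Equations

We use three standard results from Gilbarg & Trudinger (2001). The first two concern $\operatorname{div}(B\nabla\theta-f)=0$, where $B$ is symmetric and measurable with eigenvalues in $[1/K,K]$, and $|f|\le K$.

**(E1)** On a bounded convex polygon $\Omega$, there is a unique weak solution with a given constant boundary value. It is bounded in $H^1(\Omega)\cap C^\alpha(\overline\Omega)$, with $\alpha>0$ and the bound depending only on $K$, $\Omega$ and that value. Any bounded weak solution satisfies an interior Hölder estimate in terms of $K$ and its supremum. (Theorems 8.3, 8.16, 8.24 and 8.29.)

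**(E2)** If $B,f\in C^{j,\alpha}$ on the unit disc, with $j\ge0$, then a bounded weak solution is $C^{j+1,\alpha}$ on the concentric disc of radius $1/2$. Its norm there is at most $K'(\sup|\theta|+\|f\|_{C^{j,\alpha}})$, where $K'$ depends on $K$, $j$, $\alpha$ and $\|B\|_{C^{j,\alpha}}$. (Section 8.11 and Chapter 6.)

**(E3)** Let $\mathcal B$ be a Banach space and $S:\mathcal B\times[0,1]\to\mathcal B$ be continuous and compact, with $S(\cdot,0)$ constant. If the fixed points of all the maps $S(\cdot,t)$ form a bounded set, then $S(\cdot,1)$ has a fixed point. (Leray–Schauder, Theorem 11.6.)

### A.2 The Two Continuity Equations

Let $\kappa$ be smooth with values in $(0,1)$ on a convex open set. A *solution* is a smooth function $C$ with

$$C_{xx}<0,\qquad C_{yy}<0,\qquad C_{xy}>0,\qquad C_{xx}C_{yy}=\kappa C_{xy}^2 .$$

Define $c,v,\tilde v$ by (1), and put

$$G=(U,V)=\nabla C,\qquad \pi=\log c,\qquad \theta=\log v,\qquad k=\log\kappa,\qquad r=\sqrt\kappa .$$

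Thus $v=e^\theta$ and $\tilde v=\kappa e^{-\theta}$. The matrix in (1) is a Hessian exactly when $c_y+(\tilde vc)_x=0$ and $c_x+(vc)_y=0$. These are the continuity equations of the two directions, and they read

$$\theta_x=k_x+\pi_x+\pi_y/\tilde v,\qquad \theta_y=-\pi_y-\pi_x/v.\tag{2}$$

The problem is symmetric under exchanging $(x,v,U)$ with $(y,\tilde v,V)$. Define

$$A=\begin{pmatrix}\tilde v&\kappa\\ \kappa&v\end{pmatrix},\qquad Lf=\operatorname{tr}(A\,D^2f),\qquad \Gamma(f)=\nabla f\cdot A\nabla f,$$

$$N(f)=\tilde vf_x^2+vf_y^2,\qquad T=v+\tilde v .$$

Since $v\tilde v=r^2$, we have $T\ge2r$ and

$$2r|f_xf_y|\le N(f),\qquad (1-r)N(f)\le\Gamma(f)\le2N(f),\tag{3}$$

$$\max\big(\tilde v|f_x|,\ v|f_y|,\ r|f_x|,\ r|f_y|\big)\le\sqrt{T\,N(f)}.\tag{4}$$

Solving (2) for $\nabla\pi$ gives

$$(\pi_y,-\pi_x)=J:=\frac{1}{1-\kappa}\,A\begin{pmatrix}\theta_x-k_x\\ \theta_y\end{pmatrix}.\tag{5}$$

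So a smooth $\theta$ comes from a solution if and only if $\operatorname{div}J=0$. Eliminating $\theta$ from (2) instead gives

$$\operatorname{div}(\kappa^{-1}A\nabla\pi)=-k_{xy}.\tag{6}$$

Expanding (6) and substituting (2) for $\nabla\theta$, we obtain $L\pi=H(\nabla\pi)$, where

$$H(g)=\tilde v\,g_1(g_1+k_x)+v\,g_2(g_2+k_y)+2g_1g_2-\kappa k_{xy}.\tag{7}$$

Finally, (1) and one differentiation of the equation for $C$ give

$$LC=0,\qquad LU=-\kappa_xc,\qquad LV=-\kappa_yc,$$

$$\Gamma(U)+\Gamma(V)=(1-\kappa)Tc^2,\qquad N(U)+N(V)\le2Tc^2.\tag{8}$$

## B Proofs of the Comparison Results

### B.1 Proof of Theorem 4.2

The function $h=C-C'$ vanishes on the boundary of the square. Suppose that $h(z_0)=m>0$ at $z_0=(x_0,y_0)$, and let

$$\mathcal P=\{g\in\mathbb R^2:\ m+g\cdot(z-z_0)>0\ \text{ for all }z\in[0,1]^2\}.$$

This is a quadrilateral with perpendicular diagonals of lengths $m/(x_0(1-x_0))$ and $m/(y_0(1-y_0))$. For $g\in\mathcal P$, the function $h(z)-g\cdot(z-z_0)$ equals $m$ at $z_0$ and is smaller on the boundary. It therefore has an interior maximum, where $\nabla h=g$ and $D^2h\preceq0$. The area formula gives

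$$\frac{m^2}{2x_0(1-x_0)y_0(1-y_0)}\le\iint_{\{D^2h\preceq0\}}\det D^2h.\tag{9}$$

At a point of the domain of integration, put $\alpha=-h_{xx}\ge0$, $\beta=-h_{yy}\ge0$ and $\gamma=c-c'$, so that $\gamma^2\le\alpha\beta$. By (1),

$$vc=v'c'+\alpha,\qquad \tilde vc=\tilde v'c'+\beta .$$

Hence $\kappa\ge0$ at this point. With $r=\sqrt\kappa$ and $r'=\sqrt{\kappa'}$, the Cauchy–Schwarz inequality gives $rc\ge r'c'+\sqrt{\alpha\beta}$. Put $s=\min(r,r')<1$. Then

$$(r-s)c\ \ge\ \sqrt{\alpha\beta}-s\gamma\ \ge\ \sqrt{(1-s^2)(\alpha\beta-\gamma^2)},$$

where the last step holds because the squares of the two nonnegative sides differ by $(s\sqrt{\alpha\beta}-\gamma)^2$. Therefore

$$\det D^2h\le\frac{(r-s)^2}{(1-r^2)(1-s^2)}\,(1-\kappa)c^2=\sinh^2(\operatorname{artanh}r-\operatorname{artanh}s)\,(1-\kappa)c^2 .$$

By Lemma 3.2, the right side of (9) is at most $\sinh^2\Delta$. ∎

### B.2 Proof of Corollary 5.1

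**(b)** Theorem 4.2 with $C'=C_\rho$ gives $C\le C_\rho$. Applying it after reflection gives $C\ge C_{-\rho}$. Lemma 3.2 gives $(1-\rho^2)\iint c^2\le1$.

**(a)** The first claim is (b) with $\rho=0$. If $\kappa\ge1$ everywhere, we may reflect so that both velocities are positive. Theorem 4.2 then gives $C_\rho\le C$ for all $0\le\rho<1$. So $C=\min(x,y)$, which is not regular. If $\kappa\equiv\rho^2$ with $0<\rho<1$, we reflect in the same way, and Theorem 4.2 in both directions gives $C=C_\rho$. The converse is the first row of the table.

**(c)** We use Hoeffding's identity, $\operatorname{Cov}(g(X),h(Y))=\iint(C-xy)\,dg\,dh$ for nondecreasing square-integrable $g,h$. We also use that $C_\rho$ has maximal correlation $|\rho|$ (Gebelein, 1941).

If $\rho=\inf\sqrt\kappa$, then $\rho<1$ by (a), and $C_\rho\le C$ by Theorem 4.2. So the normal scores of $X$ and $Y$ have correlation at least $\rho$.

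Now let $\rho=\sup\sqrt\kappa$, which we may assume is less than $1$. Let $\mathsf Ph=\mathbb E[h(Y)\mid X=\cdot\,]$, acting on centered $L^2$ functions. Since $U_x\le0$ and $V_y\le0$, both $\mathsf P$ and $\mathsf P^*$ preserve the cone of bounded, centered, nondecreasing functions. For $h$ in this cone, $C\le C_\rho$ gives

$$\|\mathsf Ph\|^2=\operatorname{Cov}\big(\mathsf Ph(X),h(Y)\big)\le\rho\,\|\mathsf Ph\|\,\|h\|,$$

and likewise for $\mathsf P^*$. Thus $\|(\mathsf P^*\mathsf P)^nh\|\le\rho^{2n}\|h\|$ for all $n$. It follows that $h$ lies in the spectral subspace of $\mathsf P^*\mathsf P$ for $[0,\rho^2]$. The cone spans a dense subspace, so $\rho_{\max}=\|\mathsf P\|\le\rho$. ∎

### B.3 Proof of Corollary 5.2

Take uniform marginals and, by reflection, $v>0$. The maps sending $(x,y)$ to $(U,V)$, $(U,y)$ and $(x,V)$ are injective. Their Jacobians have absolute values $(1-\kappa)c^2$, $vc$ and $\tilde vc$. All four variables are uniform, so

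$$I(X;Y)=\mathbb E\log c,\qquad I(U;V)=-\mathbb E\log\big((1-\kappa)c\big),$$

$$I(Y;U)=-\mathbb E\log v,\qquad I(X;V)=-\mathbb E\log\tilde v .$$

Each quantity lies in $[0,\infty]$, so we may add them in pairs to obtain the identities. Jensen's inequality gives $e^{\mathbb E\log(1-\kappa)}+e^{\mathbb E\log\kappa}\le1$, with equality exactly when $\kappa$ is constant. Corollary 5.1(a) completes the proof. ∎

## C Proof of Theorem 4.1

By invariance and reflection, it suffices to treat uniform marginals and positive velocities. Theorem 4.2 gives uniqueness and monotonicity. It remains to prove existence and continuity.

### C.1 Solutions on a Rhombus

**Lemma C.1.** *Let $\Omega\subset(0,1)^2$ be convex and open, and let $\kappa\in C^\infty(\overline\Omega)$ take values in $(0,1)$. If $\theta\in C(\overline\Omega)\cap C^\infty(\Omega)$ solves $\operatorname{div}J=0$, then*

$$\sup_\Omega|\theta|\le K+\sup_{\partial\Omega}|\theta|,$$

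*where $K$ depends only on the $C^2$ norms of $\log\kappa$ and $\log(1-\kappa)$.*

*Proof.* Let $M\ge|\kappa_y|/(1-\kappa)$ on $\Omega$, and put $\phi(y)=e^{(M+2)(y-1)}/(M+2)$. Then $0<\phi<1$, $0<\phi'\le1$ and $\phi''=(M+2)\phi'$.

Suppose $\theta+\phi$ attains its maximum at an interior point where $v\ge1$. There $\tilde v\le1$, $\theta_x=0$, $\theta_y=-\phi'$ and $L\theta\le-v\phi''$. Expanding $(1-\kappa)\operatorname{div}J=0$ at this point gives

$$0=L\theta+v\theta_y^2+\frac{\kappa_y}{1-\kappa}\,v\theta_y+O(1).$$

The remainder involves only $\tilde v$, $\theta_y$ and derivatives of $\kappa$, all of which are bounded. Hence

$$0\le v(-\phi''+\phi'^2+M\phi')+K\le-v\phi'+K,$$

and $v\le Ke^{M+2}$ at this point. This bounds $\theta$ from above. By symmetry, the same argument bounds $\log\tilde v=k-\theta$ from above. ∎

For $0<\tau<1/2$, put $\mathbf e=(1-\tau,\tau)$ and $\mathbf e'=(\tau,1-\tau)$, and define

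$$\Omega_\tau=\{s\mathbf e+t\mathbf e':0<s,t<1\},\qquad \Omega_\tau^*=\{g:\ g\cdot\mathbf e,\ g\cdot\mathbf e'\in(\tau,1-\tau)\}.$$

The rhombus $\Omega_\tau$ has vertices $(0,0),\mathbf e,(1,1),\mathbf e'$. The rhombus $\Omega^*_\tau$ has vertices $(\tau,\tau),(1,0),(1-\tau,1-\tau),(0,1)$. Both lie in the unit square, and both contain

$$Q_b=[b,1-b]^2\qquad\text{whenever }b>\tau .$$

Put $r_\tau=2\tau(1-\tau)/|\mathbf e|^2\in(0,1)$. We call $\kappa\in C^\infty(\overline\Omega_\tau)$ *admissible* if it takes values in $(0,1)$ and equals $r_\tau^2$ near the boundary.

**Proposition C.2.** *For admissible $\kappa$, there is a solution $C$ on $\Omega_\tau$ such that $G$ is a diffeomorphism onto $\Omega_\tau^*$ and*

$$C\le\min(x,y),\qquad \frac{y-C}{1-x}\le U\le\frac Cx,\qquad \frac{x-C}{1-y}\le V\le\frac Cy.\tag{10}$$

*Proof.* Write $\Omega=\Omega_\tau$ and $\kappa_t=(1-t)r_\tau^2+t\kappa$. For $\vartheta\in C(\overline\Omega)$, form $J$ using $\kappa_t$, with the matrix $A$ evaluated at $\vartheta$. Let $S(\vartheta,t)$ be the solution $\theta$ of the linear equation $\operatorname{div}J=0$ with boundary value $\log r_\tau$.

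By the bounds and uniqueness in (E1), $S$ is compact and continuous. Also $S(\cdot,0)\equiv\log r_\tau$. Fixed points are smooth in $\Omega$ by (E1) and repeated use of (E2), so Lemma C.1 bounds them uniformly in $t$. By (E3), there is a solution $\theta\in C^\alpha(\overline\Omega)\cap C^\infty(\Omega)$ of $\operatorname{div}J=0$ with $v=\tilde v=r_\tau$ on $\partial\Omega$.

Define $\pi$ by (5). Applying (E2) to $\theta-\log r_\tau$ on a rescaled disc of radius $d=\operatorname{dist}(z,\partial\Omega)$ gives $|\nabla\theta(z)|\le Kd^{\alpha-1}$. The same bound holds for $\nabla\pi$. It is integrable along rays from the center, so $\pi$ extends continuously to $\overline\Omega$. We obtain a solution $C\in C^2(\overline\Omega)$.

On $\partial\Omega$, in the coordinates $(s,t)$ of the rhombus, (1) and the choice of $r_\tau$ give

$$C_{ss}=C_{tt}=0,\qquad C_{st}=c\,|\mathbf e|^2(1-r_\tau^2)>0 .$$

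So $C$ is affine on each side, and the alternating sum of its four corner values is positive. After multiplying $C$ by a positive constant and adding an affine function, we may assume that $C=\min(x,y)$ on $\partial\Omega$.

Then $C_s=G\cdot\mathbf e$ equals $\tau$ on the side $t=0$ and $1-\tau$ on the side $t=1$, and it increases strictly along the other two sides. The corresponding statement holds for $C_t=G\cdot\mathbf e'$. Thus $G$ maps $\partial\Omega$ homeomorphically onto $\partial\Omega^*_\tau$. Its Jacobian is negative in $\Omega$. By degree theory, points of $\Omega_\tau^*$ have exactly one preimage and points outside its closure have none. Since $G$ is open on $\Omega$, it is a diffeomorphism onto $\Omega^*_\tau$. In particular, $0<U,V<1$.

Finally, consider the horizontal chord of $\Omega$ through $(x,y)$. At its left end $x_-$ we have $C=x_-$, and at its right end $x_+$ we have $C=y$. Since $0<U<1$, it follows that $C\le\min(x,y)$. Concavity along the chord gives

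$$C\ge x_-+U(x-x_-)\ge Ux,\qquad y\le C+U(x_+-x)\le C+U(1-x).$$

The bounds on $V$ follow by symmetry. ∎

Write $\langle t\rangle=\min(t,1-t)$. We record two consequences of (10). First,

$$\langle U\rangle,\langle V\rangle\ge\min(x,y)-C.\tag{11}$$

Second, (10) gives $y\ge Ux$ and $1-y\ge(1-U)(1-x)$, with symmetric bounds for $V$. Hence

$$G(x,y)\in Q_a\quad\Longrightarrow\quad\langle y\rangle\ge a\langle x\rangle\ \text{ and }\ \langle x\rangle\ge a\langle y\rangle.\tag{12}$$

### C.2 Interior Estimates

Fix a smooth $\kappa_\infty:(0,1)^2\to(0,1)$. Let $\tau_n\to0$, and let $\kappa_n$ be admissible on $\Omega_{\tau_n}$ with $\kappa_n\to\kappa_\infty$ in $C^\infty_{\rm loc}$. Let $C_n$ be given by Proposition C.2. We drop the index $n$.

Each statement below holds for every $b\in(0,1/2)$ and all sufficiently large $n$. Constants may depend on $b$ and $\kappa_\infty$, but not on $n$. On each compact set, $\kappa$ is bounded away from $0$ and $1$ and has bounded derivatives, so $T\ge1/K$.

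**Lemma C.3.** *There is $a>0$ such that $G(Q_b)\subset Q_{2a}$.*

*Proof.* By (11) and symmetry, it suffices to bound $\psi=y-C$ from below on $Q_b$. This function decreases in $x$ and increases in $y$, so we need only consider the point $(1-b,b)$. We have $L\psi=0$ and $\psi\ge\max(0,y-x)$.

Put $t=b^2/2$ and $\phi=(1-x)y-t$. The set

$$E=\{\phi\ge0,\ x(1-y)\ge t/2\}\cap(0,1)^2$$

is compact and contains $(1-b,b)$, where $\phi=t$. On $E$,

$$L\phi=-2\kappa,\qquad \Gamma(\phi)\ge2(r-\kappa)(1-x)y\ge2r(1-r)t .$$

So $Le^{m\phi}>0$ on $E$ for a sufficiently large constant $m$.

At a boundary point of $E$, either $\phi=0$ or $x(1-y)=t/2$. In the second case, $\psi\ge y-x=(1-x)y-x(1-y)\ge t/2$. The maximum principle therefore gives

$$\psi\ge\tfrac t2\,e^{-m}(e^{m\phi}-1)\qquad\text{on }E.\qquad∎$$

**Lemma C.4.** *There is $\eta>0$ with the following property. For each $\sigma\in(0,\eta]$ there is $\delta\in(0,1)$ such that, for all $z_0\in Q_b$, the closed disc $B$ of radius $\delta$ about $G(z_0)$ lies in $\Omega_\tau^*$, its preimage $G^{-1}(B)$ lies in $Q_\eta$, and at least one of $x,y$ has oscillation at most $2\sigma$ on $G^{-1}(B)$.*

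*Proof.* Take $a$ from Lemma C.3 and put $\eta=b(a/2)^4$. By (1),

$$D(G^{-1})=c^*\begin{pmatrix}\tilde v&1\\1&v\end{pmatrix},\qquad c^*=\frac1{(1-\kappa)c}.\tag{13}$$

The Jacobian of $G^{-1}$ has absolute value $(1-\kappa)c^{*2}$. Hence $\iint_{G(Q_\eta)}c^{*2}\le K$.

*Choice of a square.* Let $S_R$ be the closed square of half-side $R$ centered at $G(z_0)$, and let $\ell(R)$ be the integral of $c^*$ over $\partial S_R\cap G(Q_\eta)$. By Cauchy–Schwarz and Fubini,

$$\int_\delta^{\sqrt\delta}\frac{\ell(R)^2}{8R}\,dR\le K .$$

So if $\delta\le a^2$ is small enough in terms of $K$ and $\sigma$, some $R\in[\delta,\sqrt\delta]$ has $\ell(R)\le\sigma$. For this $R$ we have $B\subset S_R\subset Q_a\subset\Omega_\tau^*$.

Put $D=G^{-1}(S_R)$. Its boundary consists of four arcs, and (12) holds throughout $D$. By (13), on an arc where $U$ is constant, $x$ varies by at most $\sigma$ along any subarc contained in $Q_\eta$. On an arc where $V$ is constant, the same holds for $y$.

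*The set $D$ lies in $Q_\eta$.* Suppose that one of the arcs meets $Q_{b'}$, where $b'\ge4\eta/a$. Follow it from there for as long as it remains in $Q_\eta$. One coordinate moves by at most $\sigma\le b'/2$. By (12), the arc stays in $Q_{ab'/2}$, which lies in the interior of $Q_\eta$. Hence the whole arc lies in $Q_{ab'/2}$.

The horizontal line through $z_0$ meets $\partial D$ at a point of $Q_{ab}$, again by (12). Apply the preceding observation to an arc through that point, then to its two neighbors, and then to the remaining arc. This gives $\partial D\subset Q_{ab(a/2)^3}=Q_{2\eta}$, and so $D\subset Q_\eta$.

*The set $D$ is thin.* Let $z^{\pm\pm}$ be the preimages of the corners $G(z_0)+(\pm R,\pm R)$. All entries in (13) are positive, so $D$ lies in the rectangle with lower left corner $z^{--}$ and upper right corner $z^{++}$. By the bounds along the four arcs, each coordinate of $z^{+-}$ is within $\sigma$ of the lower right corner of this rectangle. Likewise, $z^{-+}$ is within $\sigma$ of the upper left corner.

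If both sides of the rectangle were longer than $2\sigma$, then $z^{+-}$ would lie strictly below and to the right of $z^{-+}$. Since $U_x<0<U_y$, this would give $U(z^{+-})<U(z^{-+})$. But $U(z^{+-})-U(z^{-+})=2R>0$. ∎

**Lemma C.5.** *On $Q_b$ we have $1/K\le c\le K$.*

*Proof.* Fix $z_0=(x_0,y_0)\in Q_b$.

*Upper bound.* Put $\zeta=b^2/4-|z-z_0|^2$. For a small $\lambda\in(0,1)$, consider

$$\Psi=\pi+\log\zeta+\tfrac\lambda2|G|^2\qquad\text{on }\{\zeta>0\}.$$

It attains an interior maximum. There $\nabla\Psi=0$, so (8) gives $N(\pi)\le KT(\zeta^{-2}+\lambda^2c^2)$. By (3), (4), (7) and (8),

$$L\pi\ge-K(N(\pi)+T),\qquad L\log\zeta\ge-KT\zeta^{-2},\qquad L\big(\tfrac12|G|^2\big)\ge(1-\kappa)Tc^2-Kc .$$

Thus, with $K$ independent of $\lambda$,

$$0\ge L\Psi\ge T\big[(\lambda/K-K\lambda^2)c^2-Kc-K\zeta^{-2}\big].$$

Fixing $\lambda$ small enough, we conclude that $c\zeta$ is bounded at the maximum. So $\Psi$ is bounded above, and hence so is $c(z_0)$.

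*Lower bound.* Take $\eta$ from Lemma C.4, and let $M$ bound $|\nabla k|$ and $|k_{xy}|$ on $Q_\eta$. Put $\gamma=\frac12e^{-(M+2)}$, and choose $\Lambda>M+2$ so large that

$$2\sqrt{\gamma(\Lambda-M-2)\kappa}\ge M+2\qquad\text{on }Q_\eta .$$

Apply Lemma C.4 with $\sigma=\min(\eta,1/(2\Lambda))$. By symmetry, we may assume that $|y-y_0|\le2\sigma$ on $G^{-1}(B)$. On this set, define

$$\phi=\frac{e^{(M+2)(x-1)}}{M+2}+\frac\Lambda2(y-y_0)^2 .$$

Then $0\le\phi\le2$, $2\gamma\le\phi_x\le1$ and $|\phi_y|\le1$. By (7),

$$L\phi-H(\nabla\phi)\ \ge\ 2\gamma\tilde v+(\Lambda-M-1)v-(M+2)\ \ge\ \gamma T.\tag{14}$$

The last step uses $\gamma\tilde v+(\Lambda-M-2)v\ge2\sqrt{\gamma(\Lambda-M-2)\kappa}$.

Now put $\zeta=\delta^2-|G-G(z_0)|^2$ and $\xi=c/\zeta$, and consider

$$\Psi=\log\zeta-\pi+\phi\qquad\text{on }\{\zeta>0\}.$$

This function also attains an interior maximum, at which $\nabla\pi=\nabla\phi+\nabla\log\zeta$. Since $\zeta\le1$, (3) and (8) give

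$$N(\log\zeta)\le KT\xi^2,\qquad L\log\zeta\ge-KT(\xi+\xi^2).$$

Using (3) and (4) in (7), we also have $|H(\nabla\pi)-H(\nabla\phi)|\le KT(\xi+\xi^2)$ at the maximum. Together with (14), these bounds give

$$0\ge L\Psi=L\log\zeta-H(\nabla\pi)+L\phi\ge T(\gamma-K\xi-K\xi^2).$$

So $\xi$ is bounded below at the maximum, and $e^\Psi=e^\phi/\xi$ is bounded above. Evaluating at $z_0$ gives $\delta^2/c(z_0)\le K$. ∎

**Lemma C.6.** *On $Q_b$ we have $|\theta|\le K$.*

*Proof.* We have $vc=-U_x$ and $\tilde vc=-V_y$, with $0<U,V<1$. So $\iint_{Q_{b/4}}Tc\le2$, and Lemma C.5 gives $\iint_{Q_{b/4}}T\le K$.

Let $\zeta$ be a smooth cutoff supported in $Q_{b/4}$ and equal to $1$ on $Q_{b/2}$. Multiply (6) by $\zeta^2\pi$ and integrate by parts. Since $\pi$ is bounded, Cauchy–Schwarz gives

$$\iint\zeta^2\,\Gamma(\pi)\le K+K\iint\Gamma(\zeta)\le K+K\iint_{Q_{b/4}}T\le K .$$

By (2) and (4), $|\nabla\theta|\le K\big(1+\sqrt{T\,N(\pi)}\big)$. Also $|\theta|\le K+T$. Using (3), we conclude that

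$$\iint_{Q_{b/2}}\big(|\theta|+|\nabla\theta|\big)\le K .$$

By Fubini, there is $b'\in(b/2,b)$ for which the integral of $|\theta|+|\nabla\theta|$ over $\partial Q_{b'}$ is bounded. Then $|\theta|\le K$ on $\partial Q_{b'}$. Lemma C.1, applied to the interior of $Q_{b'}$, completes the proof. ∎

### C.3 Passing to the Limit

By Lemma C.6, the equation $\operatorname{div}J=0$ is uniformly elliptic with bounded coefficients on each $Q_b$. Then (E1) and repeated use of (E2) bound all derivatives of $\theta$ on compact sets. By (5) and Lemma C.5, the same holds for $\pi$. Since $C_n$ and $\nabla C_n$ are bounded, every subsequence of $C_n$ has a further subsequence that converges in $C^\infty_{\rm loc}$.

The limit $C$ is a solution for $\kappa_\infty$ on $(0,1)^2$, with $c,v,\tilde v>0$. It satisfies (10) and $0\le U,V\le1$. Therefore

$$\max(0,x+y-1)\le C\le\min(x,y),$$

so $C$ extends continuously with the boundary values of a copula. Since $c>0$, it is a copula. Moreover, (10) gives

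$$\frac{y-x}{1-x}\le U\le\frac yx,$$

so $U(x,\cdot)$ maps $(0,1)$ onto $(0,1)$. The same holds for $V(\cdot,y)$, and $C$ is regular. By uniqueness, $C=C[\kappa_\infty]$ and the whole sequence $C_n$ converges to it.

Sequences of the required kind always exist. Take $\kappa_n=\chi_n\kappa_\infty+(1-\chi_n)r_{\tau_n}^2$, where $\chi_n\in C_c^\infty(\Omega_{\tau_n})$ takes values in $[0,1]$ and equals $1$ on $Q_{2\tau_n}$. This proves existence.

For continuity, suppose that $\kappa^{(j)}\to\kappa_\infty$ in $C^\infty_{\rm loc}$. For each $j\ge3$, the construction gives a rhombus solution with $\tau<1/j$ whose coefficient equals $\kappa^{(j)}$ on $Q_{1/j}$ and which is within $1/j$ of $C[\kappa^{(j)}]$ in $C^j(Q_{1/j})$. These solutions form a sequence of the kind considered in Section C.2, so they converge to $C[\kappa_\infty]$. Hence $C[\kappa^{(j)}]\to C[\kappa_\infty]$ in $C^\infty_{\rm loc}$. ∎
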